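\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title[Solid controllability without density]{Solid Controllability on
Analytic Surfaces without the Density Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Navier-Stokes/Euler system in Helmholtz form on a closed
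analytic surface, forced along finitely many analytic steady motions. The
controllability criterion of Agrachev and Sarychev requires the Lie
extensions of the forcing to span a dense subspace. We prove that an
infinite-dimensional subspace is enough, provided that the forced velocity
fields are bracket generating at every point, generate an
infinite-dimensional Lie algebra, and are not lifted through a nontrivial
Riemannian covering. The system is then $C^\infty$-approximately
controllable and solidly controllable in projections, in any time and for
any viscosity, apart from the unforced angular momenta of a sphere of
revolution. On the round sphere we find all finite sets of spherical
harmonics for which this conclusion holds.
\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the 2D Navier-Stokes (NS) and Euler systems driven by
a force with finitely many degrees of freedom. The vorticity $w$ obeys
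\begin{equation}\label{ns}
\partial_t w=Q(w)+\nu\Delta w+\eta(t),\qquad Q(w)=\{\Delta^{-1}w,w\},
\qquad \nu\ge0,
\end{equation}
and the control $\eta$ takes values in a fixed finite-dimensional space
$\cE$ of smooth functions.

The fluid fills a closed analytic Riemannian surface $M$. As in \cite{AS},
the velocity is required to have a stream function. On a sphere with any
metric this is no restriction, and on a flat torus it means zero mean flow.
On other surfaces (\ref{ns}) describes a fluid whose velocity is constrained
to have no harmonic part, and our results concern that system.

Let $\cE$ be spanned by steady motions $f_1,\dots,f_r$, that is, by
solutions of $Q(f)=0$, such as eigenfunctions of $\Delta$. A.~Agrachev and
A.~Sarychev obtain new controlled directions, the Lie extensions, by applying
repeatedly the linearizations $D_{f_i}$ of $Q$ at the $f_i$. Their criterion
\cite[Corollary 6.2]{AS} gives controllability when the span $\cF$ of these
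directions is dense.

The difficulty lies in proving density. On the torus, for forcing by
sine-cosine pairs, it reduces to the arithmetic of the frequencies
\cite{AS06,HM06}. Rectangles and boxes have been treated by explicit
computation \cite{Ro,PR}. Generic plane domains are reached in \cite{AS} by
deforming a rectangle. For the round sphere \cite{AS} exhibits a controlling
set of five harmonics, three of which are linear and bring in the
representation theory of $SO(3)$; this example is quoted in the ergodic
theory of \cite{HM11}.

We ask how large $\cF$ really has to be. Could it be enough that the
procedure of Lie extension {\it never stops}?

In Section~\ref{general} we show that this is so under three assumptions on
the forced velocity fields. They should be bracket generating at each point
of $M$. Their Lie algebra should be infinite-dimensional, which is then
automatic unless $M$ is a sphere. They should not be lifted from a smaller
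surface through a Riemannian covering, which is a necessary condition. The
only quantities which may escape control are the unforced angular momenta of
a sphere of revolution. Under the same assumptions, even if the procedure
does stop, one more controlled direction is sufficient, and it can be chosen
anywhere outside a finite-dimensional subspace.

In Section~\ref{sphere} we settle the case of the round sphere with no
auxiliary assumptions. Finitely many spherical harmonics control everything
but the unforced angular momenta exactly when they involve two different
degrees $\ge2$ and their velocity fields have no common symmetry. Two
harmonics can suffice. An example shows that controllability can hold while
$\cF$ is not dense.

We never compute $\cF$. We find short waves among the controlled directions,
shape them into wave packets by linearized Euler flows, and use the Reynolds
stresses of the packets as new forces. Several ingredients are borrowed. The
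limit procedures of Section~\ref{cone} are variants of those in
\cite{AS06,Sh,GHM,Ne}. Stresses of short waves, and the fact that a traceless
form changes sign, are used for control in \cite{HLZZ}, where the waves are
produced directly by a control with infinitely many degrees of freedom. Our
last step on the sphere is a form of J.-M.~Coron's return method
\cite{Co,CF}, which is combined with saturation in \cite{BDP2} for specially
designed localized forces on the torus. Saturation on general manifolds is
studied in \cite{BDP1} for pointwise polynomial nonlinearities, by
Stone-Weierstrass arguments which do not apply to the nonlocal map $Q$.

\section{NS/Euler system on a closed surface. Definitions and problem
setting}

\subsection{The equation}
Throughout, $M$ is a closed connected oriented real-analytic Riemannian
surface with area form $\sigma$. We put $X_hw=\{h,w\}$. The Laplacian is
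nonpositive, and $\Delta^{-1}$ is extended by zero on constants. We write
$\langle\cdot,\cdot\rangle$ for the $L_2$ product and for the pairing with
distributions, and $\|w\|_s=\|(1-\Delta)^{s/2}w\|_{L_2}$. The state space
$\cX$ consists of the real smooth functions of zero mean, with the $C^\infty$
topology. The linearization of $Q$ at $a$ is
$$D_a=X_{\Delta^{-1}a}-X_a\Delta^{-1}.$$

It is classical that (\ref{ns}) is globally well posed in $\cX$, and that
bounded sets of data and of controls give bounded sets of solutions on finite
time intervals (see \cite[Ch.~17]{Ta}). Let $w$ solve (\ref{ns}) and let
$\bar w$ solve it with an additional force $\rho$. The usual commutator
estimate gives for $y=w-\bar w$ and $k\ge2$
\begin{equation}\label{stab}
\tfrac{d}{dt}\|y\|_k\le C_k(\|\bar w\|_{k+1}+\|y\|_k)\|y\|_k+\|\rho\|_k .
\end{equation}
Thus $\sup_t\|y\|_k\to0$ if $\|y(0)\|_k+\int\|\rho\|_kdt\to0$, while the time
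interval and $\int\|\bar w\|_{k+1}dt$ stay bounded.

For real smooth $z,w$, integration by parts gives
\begin{equation}\label{form}
2\langle z,Q(w)\rangle=\langle[X_z,\Delta^{-1}]w,w\rangle .
\end{equation}
Let $\cK$ be the space of functions $z$ for which $X_z$ is a Killing field,
and let $\cK^\perp\subset\cX$ be its orthogonal complement. By (\ref{form})
the ranges of $Q$ and $D_a$ lie in $\cK^\perp$. The quantities
$\langle z,w\rangle$, $z\in\cK$, are the angular momenta. The field $X_z$ has
zeros, and all zeros of a nonzero Killing field have index one. So
$\cK^\perp=\cX$ unless $M$ is a sphere of revolution.

\subsection{Controllability: definitions}
Denote by $E_T(w_0,\eta)$ the value at time $T$ of the solution which starts
at $w_0$, for $\eta\in L_\infty([0,T];\cE)$.

\begin{definition}[controllability along a subspace]
The system is controllable along a subspace $\cH\subset\cX$ if for all $T>0$
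and $w_0\in\cX$:

i) the $C^\infty$ closure of the image of $E_T(w_0,\cdot)$ contains
$E_T(w_0,0)+\cH$;

ii) for each finite-dimensional $\mathcal L\subset\cH$, with orthogonal
projection $\Pi^{\mathcal L}$, and each bounded $S\subset\mathcal L$, there
is a compact set $B$ of controls such that $S$ lies in the image of every
continuous map $B\to\mathcal L$ uniformly close enough to
$\Pi^{\mathcal L}E_T(w_0,\cdot)$. $\Box$
\end{definition}

Property ii) is solid controllability in projection, as introduced in
\cite{AS06,AS}.

\subsection{Problem setting}
Let $\cE\subset\cX$ contain nonzero analytic steady motions $f_1,\dots,f_r$.
Let $\cF$ be the smallest subspace which contains $\cE$ and is invariant
under all $D_{f_i}$. We consider two questions.
\begin{itemize}
\item When does $\dim\cF=\infty$ imply controllability along
$\cE+\cK^\perp$?
\item Which sets of spherical harmonics give this controllability on the
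round sphere?
\end{itemize}

\section{Lie extensions: the cone of instantaneous translations}
\label{cone}

Consider families of maps $\Psi_s:\cX\to\cX$, with $s$ in a compact metric
space, such that $\bigcup_s\Psi_s(K)$ is bounded for each bounded $K$. Call
such a family {\it realizable in time} $\tau\ge0$ if, for all bounded $K$,
all $k$ and all $\eps>0$, there are $T\le\tau+\eps$ and a continuous map
$s\mapsto\eta_s\in L_\infty([0,T];\cE)$ with
$$\|E_T(w,\eta_s)-\Psi_s(w)\|_k\le\eps\quad\mbox{for all $w\in K$ and all
$s$.}$$

A composition of realizable families is realizable in the sum of the times.
Indeed, choose first the controls for the second family. By (\ref{stab}) they
tolerate a small error in the initial state, and we realize the first family
with this accuracy. Further, if families realizable in times $\tau_n\to0$
converge, uniformly in $s$ and on bounded sets, then the limit is realizable
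in time $0$.

Let $\cC$ be the set of $b\in\cX$ for which the family $w\mapsto w+sb$,
$s\in[0,1]$, is realizable in time $0$. By the preceding remarks $\cC$ is a
closed convex cone. Put
$$V=\cC\cap(-\cC),\qquad
Z=\{z\in\mathcal D'(M):\ \langle z,b\rangle\ge0\ \ \forall b\in\cC\}.$$
By the Hahn-Banach theorem, a smooth function annihilated by $Z$ lies in $V$.

\begin{proposition}[extension rules]\label{rules}
i) $\cE\subset V$; ii) $Q(V)\subset\cC$; iii) if $a\in V$ and $Q(a)\in V$,
then $e^{tD_a}\cC=\cC$ for all $t\in\R$; iv) the system is controllable along
$V$. $\Box$
\end{proposition}

\begin{proof}
In i)--iii) we apply (\ref{stab}) on $[0,\delta]$ and let $\delta\to0$. The
estimates hold in every $H^k$, uniformly in $s$ and for $w$ in a bounded set.

i) For $b\in\cE$ take $\eta=sb/\delta$ and $\bar w=w+tsb/\delta$. Then
$\rho=O(1)$.

ii) Translate by $\sqrt{s/\delta}\,a$, evolve freely for time $\delta$, and
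translate back. For $\bar w=\sqrt{s/\delta}\,a+w+tsQ(a)/\delta$, both
$\bar w$ and $\rho$ are $O(\delta^{-1/2})$. So these maps tend to
$w\mapsto w+sQ(a)$.

iii) Translate by $a/\delta$, evolve freely for time $\delta$, and translate
back, but now insert a translation by $-Q(a)/(\delta N)$ at each moment
$t_j=j\delta/N$, $1\le j\le N$. Here $N\ge\delta^{-2}$. The resulting map is
realizable in time $\delta$. Let $y$ solve $y'=D_ay+\nu\Delta a$, $y(0)=w$,
and put
$$\bar w(t)=a/\delta+y(t/\delta)+(t-t_j)Q(a)/\delta^2,\qquad
t_j\le t<t_{j+1}.$$
This function has the same jumps as the trajectory, and its last term is
$O(\delta)$. The terms of orders $\delta^{-2}$ and $\delta^{-1}$ in $\rho$
cancel, so $\rho=O(1)$, while $\bar w=O(\delta^{-1})$. Hence the affine map
$\Phi_a:w\mapsto y(1)$ is realizable in time $0$, and so is
$\Phi_{-a}=\Phi_a^{-1}$. Since $\Phi_a(\Phi_a^{-1}w+sb)=w+se^{D_a}b$, we get
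$e^{D_a}\cC\subset\cC$. It remains to replace $a$ by $ta$.

iv) Let $b$ run over a closed ball of a finite-dimensional subspace
$\mathcal L\subset V$. The family $w\mapsto w+b$ is a composition of
translations along basis vectors and their opposites, so it is realizable in
time $0$. Realize it in a short time $T'$ on the set
$\{E_t(w_0,0):0\le t\le T\}$, and use the zero control during the preceding
time $T-T'$. The end point depends continuously on $b$ and is as close as we
wish to $E_T(w_0,0)+b$ in a given $H^k$. This gives the first property of the
definition. For a large ball Brouwer's theorem gives the second.
\end{proof}

\section{Lie algebra of the forced velocity fields}\label{algebra}

In this section and the next one, $f_1,\dots,f_r$ are any analytic steady
motions in $V$. Let $\g$ be the Lie algebra generated, under the Poisson
bracket, by the stream functions $\psi_i=\Delta^{-1}f_i$. Let $\Gamma$ be the
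group generated by the flows of $X_h$, $h\in\g$. Let $\Omega$ be the open set
where these fields span the tangent plane, and $\Sigma=M\setminus\Omega$.

We use Nagano's theorem \cite{Na,Ju}: the orbits of a Lie algebra of analytic
vector fields are immersed analytic submanifolds, whose tangent spaces are
spanned by the fields. In particular $\Omega$ is $\Gamma$-invariant.

Take Darboux coordinates $(u,v)$ centered at $x\in\Omega$, and let $S^k$ be
the space of homogeneous polynomials of degree $k$ in them. As in the theory
of transitive Lie algebras \cite{SS}, put for $k\ge1$
$$\g^k=\{P\in S^k:\ h-h(x)=P+O(k+1)\mbox{ for some }h\in\g\}.$$
Then $\g^1=S^1$ and $\{\g^j,\g^k\}\subset\g^{j+k-2}$ for $j+k\ge3$. In
particular $\partial_u,\partial_v$ map $\g^{k+1}$ into $\g^k$.

\begin{definition}
The algebra $\g$ is ample if $\Omega\ne\emptyset$ and $\g^3=S^3$ at each
point of $\Omega$. A local symmetry is an analytic conformal diffeomorphism
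between connected open subsets of $\Omega$ which preserves all $X_{\psi_i}$
and is not the identity. It may reverse the orientation. $\Box$
\end{definition}

For a local symmetry $\gamma$, the ratio $\gamma^*\sigma/\sigma$ is
annihilated by all $X_h$, so it is constant. Thus $\gamma$ multiplies the
metric by a constant.

A tilde denotes the lift of a map or a field to $T^*M$, and a dot, as in
$\dot T^*M$, the removal of the zero section. The field $\tilde X_h$ has the
Hamiltonian $p_h(x,\xi)=\xi(X_h(x))$, and $\tilde X_kp_h=p_{\{k,h\}}$. If
$\g$ is ample, then $\g^2=S^2\cong\mathfrak{sl}_2(\R)$. Hence the fields
$\tilde X_h$ span every tangent space of $\dot T^*\Omega$, and the $dp_h$
span every cotangent space.

Call two covectors {\it indistinguishable} if each $p_h$, $h\in\g$, takes the
same value at them. This relation is $\Gamma$-invariant, because
$t\mapsto p_h(e^{t\tilde X_k}\zeta)$ is analytic and its derivatives at $0$
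have the form $p_{h'}(\zeta)$, $h'\in\g$.

\begin{lem}[indistinguishable covectors]\label{indist}
Let $\g$ be ample, and let $\zeta,\zeta'\in\dot T^*\Omega$ be
indistinguishable covectors at $x,x'$. Then there is an analytic local
diffeomorphism $\gamma$ near $x$ which preserves all $X_h$ and satisfies
$\tilde\gamma\zeta=\zeta'$. $\Box$
\end{lem}

\begin{proof}
Put $\ell(h)=p_h(\zeta)=p_h(\zeta')$ and $\g_x=\{h\in\g:X_h(x)=0\}$. We
recover $\g_x$ from $\ell$. Choose the Darboux coordinates so that
$\zeta=du$ and $X_h=h_u\partial_v-h_v\partial_u$. The subalgebra
$$\g_\ell=\{h\in\g:\ \ell(\{k,h\})=0\ \ \forall k\in\g\}
=\{h\in\g:\ d_\zeta p_h=0\}$$
consists of the elements of the form $\mathrm{const}+cu^2+O(3)$. A bracket
$h$ of two such elements is $O(3)$. Therefore the bilinear form
$\beta_h(k,k')=\ell(\{k,\{k',h\}\})$ is the Hessian of $-h_v$ at $x$,
evaluated on $X_k(x),X_{k'}(x)$. Its kernel contains $\g_x$. Since $\g_\ell$
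and $\beta_h$ are defined by $\ell$ alone, the kernel also contains
$\g_{x'}$.

By ampleness we may take $h=\{u^2+O(3),v^3+O(4)\}=6uv^2+O(4)$. The Hessian of
$h_v$ is then nondegenerate, so $\ker\beta_h=\g_x$. Hence
$\g_{x'}\subset\g_x$. Both have codimension two, so they coincide.

It follows that the fields $(X_h,X_h)$ on $M\times M$ span a plane at
$(x,x')$ which projects isomorphically onto each factor. By Nagano's theorem
their orbit is locally the graph of a map $\gamma$ preserving all $X_h$. The
covectors $\tilde\gamma\zeta$ and $\zeta'$ agree on all $X_h(x')$, so they
are equal.
\end{proof}

\section{Short waves and Reynolds stresses: an abstract result}
\label{waves}

In this section we assume that
\begin{itemize}
\item[(A)] $\g$ is ample, there are no local symmetries, and for some
$h_1,\dots,h_m\in\g$ every $X_h$, $h\in\g$, is a combination of the
$X_{h_j}$ with coefficients in $C^\infty(M)$.
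\end{itemize}

\subsection{Linearized Euler flows}
Let $\Psi^k$ denote the classical pseudodifferential operators of order $k$.
If $X$ is a vector field and $K\in\Psi^{-1}$, then
$P_t=e^{t(X+K)}e^{-tX}$ solves $P_t'=P_te^{tX}Ke^{-tX}$. The $j$-th term of
its Dyson series lies in $\Psi^{-j}$, and the remainder gains as many
derivatives as the first omitted term. So $P_t\in I+\Psi^{-1}$, and it is a
smooth function of $t$ with values in the bounded operators on each $H^s$.

Let $\mathfrak L$ be the Lie algebra generated by the operators $D_{f_i}$,
and $\cG$ the group generated by the flows of its elements. Each element of
$\mathfrak L$ has the form $X_h+K$ with $h\in\g$, $K\in\Psi^{-1}$, and every
$h\in\g$ occurs. Consequently each element of $\cG$ has the form
\begin{equation}\label{group}
Gw=P(w\circ\varphi^{-1}),\qquad P\in I+\Psi^{-1},\quad\varphi\in\Gamma,
\end{equation}
and every $\varphi\in\Gamma$ occurs. If $A\in\Psi^k$ has principal symbol
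$q$, then $G^*AG\in\Psi^k$ has principal symbol $q\circ\tilde\varphi$. We fix
elements $D_j=X_{h_j}+K_j$ of $\mathfrak L$.

\begin{lem}\label{invar}
The group $\cG$ preserves $\cC$ and $V$, and $\mathfrak L$ preserves $V$.
$\Box$
\end{lem}

\begin{proof}
We argue as for Lie saturates \cite{Ju}. Consider all real operators $X+K$
whose flows preserve $\cC$ for all real times. They include the $D_{f_i}$ by
Proposition~\ref{rules}. Their flows have norms at most $e^{C_s|t|}$ on
$H^s$, so Trotter's formula shows that they form a linear space. This space
is stable under conjugation by these flows. Together with $D,D'$ it therefore
contains $(e^{tD}D'e^{-tD}-D')/t$. As $t\to0$ these operators tend to
$[D,D']$ in the norm of maps $H^{s+1}\to H^s$, with bounded constants $C_s$.
By Duhamel's formula their flows converge on $C^\infty(M)$. Since $\cC$ is
closed, the space contains $[D,D']$, and hence all of $\mathfrak L$. The last
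claim follows by differentiating the flows.
\end{proof}

\begin{lem}[regularization]\label{reg}
Each $z\in Z$ is a limit in $\mathcal D'(M)$ of elements of $Z$ which are
smooth on $\Omega$. The same holds for the annihilator of $V$. $\Box$
\end{lem}

\begin{proof}
Put $G_t=e^{t_1D_1}\cdots e^{t_mD_m}$ and
$z_\eps=\int\rho_\eps(t)G_t^*z\,dt$, where $\rho_\eps\ge0$ is a smooth
approximate identity on $\R^m$ with shrinking support. By Lemma~\ref{invar},
$z_\eps$ lies in the required set, and $z_\eps\to z$. By (\ref{group}),
$z_\eps$ has the form
\begin{equation}\label{avg}
\int\rho(t,x)\,(y_t\circ\varphi_t)(x)\,dt,
\end{equation}
where $y_t$ is a smooth family in a fixed $H^{-s}$, and $\rho$ is smooth and
supported near $t=0$.

The field $Y_j=(d\varphi_t)^{-1}\partial_{t_j}\varphi_t$ is the image of
$-X_{h_j}$ under a composition of flows of the $X_{h_i}$. By (A) such images
satisfy linear ODE in the times, with smooth coefficients. Hence
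$Y_j=-\sum_kb_{jk}(t,x)X_{h_k}$ with $b$ smooth and $b(0,\cdot)=I$. So for
small $t$ each $X_{h_k}$ is a smooth combination of the $Y_j$. Also
$$Y_j(y_t\circ\varphi_t)=\partial_{t_j}(y_t\circ\varphi_t)
-(\partial_{t_j}y_t)\circ\varphi_t .$$
Integrating by parts in $t$, we see that $X_{h_k}$ transforms (\ref{avg})
into a finite sum of integrals of the same kind. Thus all iterated
derivatives of $z_\eps$ along the $X_{h_k}$ lie in $H^{-s}$. These fields
span the tangent planes of $\Omega$, so $z_\eps$ is smooth there.
\end{proof}

\subsection{Wave sequences}
Let $\kappa_n\to\infty$, and let $a_n$ be complex functions with
\begin{equation}\label{scale}
\|a_n\|_s=O(\kappa_n^s)\quad\mbox{for every }s\in\R .
\end{equation}
Call the sequence {\it negligible} on an open set if it is
$O(\kappa_n^{-j})$ there for every $j$, locally uniformly and with all
derivatives. For $A\in\Psi^k$, the sequence $\kappa_n^{-k}Aa_n$ inherits
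(\ref{scale}) and is negligible wherever $a_n$ is. Indeed, the kernel of $A$
is smooth off the diagonal, and (\ref{scale}) holds for all negative $s$.

Suppose also that $\|a_n\|_0=1$. A subsequence has a semiclassical defect
measure $\mu$ at the scale $\kappa_n^{-1}$ \cite[Ch.~5]{Zw}. By (\ref{scale})
nothing is lost at $\xi=0$ or at infinity. So $\mu$ is a probability measure
on $\dot T^*M$, and for each $A\in\Psi^k$ with principal symbol $q$
\begin{equation}\label{defect}
\kappa_n^{-k}\langle Aa_n,a_n\rangle\to\int q\,d\mu .
\end{equation}

\begin{definition}
A wave sequence is a sequence $a_n\in V\otimes\C$ with $\|a_n\|_0=1$ which
satisfies (\ref{scale}), is negligible on an open set $N\supset\Sigma$, and
has a measure $\mu$ with compact support in $\dot T^*M$. $\Box$
\end{definition}

\begin{proposition}[from short waves to Killing fields]\label{key}
Assume (A), and let a wave sequence exist. Then there is a nonempty open
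$\Gamma$-invariant set $O\subset\Omega$ on which $X_z$ is a Killing field for
every $z\in Z$. $\Box$
\end{proposition}

\begin{proof}
The set $O$ will not depend on $z$. The Killing equation is linear and
elliptic, so by Lemma~\ref{reg} we may assume $z$ smooth on $\Omega$. Over
$\Omega$ the principal symbol of $[X_z,\Delta^{-1}]$ is
$$q_z=s_z(x,\xi)/|\xi|^4,\qquad s_z=\tilde X_z|\xi|^2 .$$
The quadratic form $s_z(x,\cdot)$ is traceless, since $X_z$ preserves area.
The Killing equation is $s_z=0$.

{\it Step 1: an integral inequality.} Let $\pi$ be a polynomial in finitely
many $p_h$. Replace each $p_h$ in it by $(i\kappa_n)^{-1}(X_h+K)$, where
$X_h+K\in\mathfrak L$, with the factors in any fixed order. Call the
resulting operator $\pi_n$. Take $G$ as in (\ref{group}) and put
$b_n=G\pi_na_n$. By Lemma~\ref{invar}, $b_n\in V\otimes\C$. This sequence
satisfies (\ref{scale}) and is negligible on $\varphi(N)\supset\Sigma$.

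Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $M\setminus\varphi(N)$.
The functions $Q(\operatorname{Re}b_n)$ and $Q(\operatorname{Im}b_n)$ lie in
$\cC$ and are negligible on $\varphi(N)$. By (\ref{form}),
$$0\le2\langle z,Q(\operatorname{Re}b_n)+Q(\operatorname{Im}b_n)\rangle
=\langle[X_{\chi z},\Delta^{-1}]b_n,b_n\rangle+O(\kappa_n^{-3}).$$
Multiply by $\kappa_n^2$ and use (\ref{defect}). As $\mu$ is supported over
$M\setminus N$, we obtain
\begin{equation}\label{ineq}
\int|\pi|^2\,(q_z\circ\tilde\varphi)\,d\mu\ge0\qquad(\varphi\in\Gamma).
\end{equation}

{\it Step 2: concentration.} By the Weierstrass theorem, $|\pi|^2$ in
(\ref{ineq}) can be replaced by any nonnegative continuous function of
finitely many $p_h$. Fix $\zeta_0\in\operatorname{supp}\mu$ and a sequence
$k_1,k_2,\dots$ spanning $\g$. For each $l$ take such a function which is
positive at $\zeta_0$ and vanishes unless
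$|p_{k_i}-p_{k_i}(\zeta_0)|\le1/l$ for all $i\le l$. Multiply $\mu$ by it,
normalize, and pass to a weak limit along a subsequence.

The limit is a probability measure carried by the points of
$\operatorname{supp}\mu$ indistinguishable from $\zeta_0$. This set is
compact, and it is discrete because the $dp_h$ span the cotangent spaces. We
get distinct indistinguishable $\zeta_1,\dots,\zeta_J\in\dot T^*\Omega$ and
weights $c_j>0$, independent of $z$, such that
$$\sum_jc_j\,q_z(\tilde\varphi\zeta_j)\ge0\qquad(\varphi\in\Gamma).$$

{\it Step 3: the inequality is an equality.} Let $O$ be the $\Gamma$-orbit of
the base point of $\zeta_1$; it is open. Moving all the $\zeta_j$ by an
element of $\Gamma$, we may place this base point anywhere in $O$.
Lemma~\ref{indist} gives maps $\gamma_1=\mathrm{id},\gamma_2,\dots,\gamma_J$
of a small disc $U$ around it into $\Omega$, which preserve all $X_h$ and
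satisfy $\tilde\gamma_j\zeta_1=\zeta_j$.

The fields $(\tilde X_h,\dots,\tilde X_h)$ are tangent to the connected
manifold $\{(\tilde\gamma_j\zeta)_j:\zeta\in\dot T^*U\}$ and span its tangent
spaces. So it lies in one $\Gamma$-orbit, and
\begin{equation}\label{sum}
\sum_jc_j\,\frac{s_z(\gamma_j(x),L_j\xi)}{|L_j\xi|^4}\ge0
\qquad(x\in U,\ \xi\ne0),
\end{equation}
where $L_j$ is the inverse transpose of $d_x\gamma_j$.

If $q$ is homogeneous of degree $-2$ on a Euclidean plane and $L$ is a linear
isomorphism, then the integral of $q\circ L$ over the unit circle is
$|\det L|^{-1}$ times that of $q$. Since $s_z$ is traceless, each term of
(\ref{sum}) has zero integral over $|\xi|=1$. Hence the sum vanishes
identically.

{\it Step 4: separation of the terms.} There are no local symmetries, so the
analytic maps $\gamma_j$, $j\ge2$, are nonconformal at all points of a dense
subset of $U$. Fix such a point $x$ and regard the sum as a rational function
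of complex $\xi$. For $j\ge2$, the real quadratic forms $|L_j\xi|^2$ and
$|\xi|^2$ are positive definite and not proportional, so they have no common
complex null line. The terms with $j\ge2$ are therefore regular at the
nonzero null vectors of $|\xi|^2$, and so is $s_z(x,\xi)/|\xi|^4$. This forces
$s_z(x,\cdot)=0$. By continuity $s_z=0$ over $U$, and hence over $O$.
\end{proof}

\section{Controllability on a closed analytic surface}\label{general}

\begin{thm}[controllability via non-terminating Lie extensions]\label{main}
Let $M$ be a closed connected oriented analytic Riemannian surface. Let
$\cE$ contain nonzero analytic steady motions $f_1,\dots,f_r$ whose stream
functions satisfy:
\begin{itemize}
\item[(H1)] the $\psi_i$ have no common critical point, and there is no
regular arc on which all of them are constant;
\item[(H2)] $\dim\g=\infty$;
\item[(H3)] there is no Riemannian covering $M\to M'$ of degree $>1$, with
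$M'$ orientable or not, such that all $X_{\psi_i}$ are lifted from $M'$.
\end{itemize}
Then:

i) among the finite-dimensional subspaces of $\cX$ invariant under all
$D_{f_i}$ there is a largest one, $\mathcal N$;

ii) if $\dim\cF=\infty$, or equivalently $\cE\not\subset\mathcal N$, then for
every $\nu\ge0$ the system (\ref{ns}) is controllable along $\cE+\cK^\perp$.
This space is all of $\cX$ if $M$ is not a sphere of revolution. $\Box$
\end{thm}

\subsection{Geometry of the assumptions}
An orbit of $\Gamma$ of dimension $0$ is a common critical point. The fields
$X_{\psi_i}$ are tangent to an arc exactly when the $\psi_i$ are constant on
it. By Nagano's theorem, (H1) therefore means that $\Omega=M$. In this case
$\Gamma$ is transitive on $M$, and finitely many fields
$X_{h_1},\dots,X_{h_m}$ span every tangent plane. This is the last part of
(A). The next two lemmas give the rest of (A).

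\begin{lem}\label{ample}
Assume (H1). If (H2) holds, then $\g$ is ample. If (H2) fails, then $M$ is a
sphere and each $\psi_i$ has exactly two critical points. $\Box$
\end{lem}

\begin{proof}
Let (H2) hold, and fix $x$. By analyticity $\g^k\ne0$ for infinitely many
$k$, so $\g^3\ne0$. If $\g^2=S^2$, then $\g^3=S^3$, since $S^3$ is an
irreducible $\mathfrak{sl}_2$-module.

Otherwise $\g^2$ is a proper subalgebra containing both derivatives of a
nonzero cubic. In suitable coordinates it is spanned by $u^2$, or by $u^2$
and $uv$. In either case it preserves exactly one line in $T_xM$. This line
is the only point over $x$ of the projectivized tangent bundle at which the
lifted fields fail to span. By Nagano's theorem and transitivity, we get a
smooth $\Gamma$-invariant line field on $M$.

Take local Darboux coordinates in which its leaves are $u=\mathrm{const}$.
Invariance means that $h_v$ depends only on $u$, for each $h\in\g$. Normalize
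a vector $Y$ along the leaves, up to sign, by $\sum_j(Yh_j)^2=1$. Then each
$Yh_j$ is constant along the trajectories of $Y$. These are defined for all
times, since $M$ is compact, and $h_j$ is bounded. So all $Yh_j$ vanish, a
contradiction.

Now let $\dim\g<\infty$. The $L_2$ product on $\g$ is ad-invariant. For an
orthonormal basis $(e_i)$, the tensor $\sum X_{e_i}\otimes X_{e_i}$ therefore
defines a $\Gamma$-invariant metric. The $X_{\psi_i}$ are Killing fields of
this metric, so all their zeros have index one. The Poincar\'e-Hopf theorem
gives the claim.
\end{proof}

\begin{lem}
Under (H1) and (H3) there are no local symmetries. $\Box$
\end{lem}

\begin{proof}
Write $x\sim y$ if a conformal germ preserving all $X_h$ takes $x$ to $y$.
This is an equivalence relation. The germ commutes with the local flows, so
it is determined by $(x,y)$. Its graph is an open piece of the diagonal
$\Gamma$-orbit of $(x,y)$. This orbit is a connected analytic surface, and
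both its projections are local diffeomorphisms onto $M$. By analytic
continuation, the two induced metrics are proportional on all of it. Thus
$\sim$ is $\Gamma$-invariant.

On the orbit the two area forms differ by a constant factor $c$, whence
$h(y)=ch(x)+c_h$ there for each $h\in\g$. Both projections are onto, so
comparison of the ranges of $h$ gives $c=\pm1$ and $c_h=\max h-\max(ch)$.
Hence the germs are isometries. Moreover each equivalence class lies in two
fibers of the immersion $(h_1,\dots,h_m):M\to\R^m$, and so is finite.

By transitivity all classes have the same number $d$ of points. The $d$ germs
at $x$ then give the entire class of every point near $x$. So $M\to M/\!\sim$
is a Riemannian covering of degree $d$, through which the fields are lifted.
By (H3), $d=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
i) By ampleness, $\Gamma$ is transitive on $\dot T^*M$. By compactness there
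are $\varphi_1,\dots,\varphi_l\in\Gamma$ with
$\max_i|\tilde\varphi_i\zeta|\ge2|\zeta|$ for all $\zeta$. Take corresponding
$G_i\in\cG$, and let $C_0$ bound their norms on $L_2$. The principal symbol
of $\sum G_i^*(1-\Delta)^sG_i$ is at least $4^s|\xi|^{2s}$. By G\aa rding's
inequality,
$$\sum_i\|G_iw\|_s^2\ge\tfrac12\,4^s\|w\|_s^2-C_s\|w\|_0^2 .$$
Fix an integer $s$ with $\frac124^s\ge lC_0^2+1$.

Let $W\ne0$ be a finite-dimensional invariant subspace. It is also
$\cG$-invariant. Let $\varrho$ be the maximum of $\|w\|_s$ on the unit
$L_2$-sphere of $W$. At a point of maximum $\|G_iw\|_s\le\varrho C_0$, so the
inequality gives $\varrho^2\le C_s$. By Rellich's theorem, $\dim W$ is bounded
independently of $W$. A subspace of maximal dimension contains all the
others, since a sum of invariant subspaces is invariant.

ii) By Proposition~\ref{rules} and Lemma~\ref{invar}, $\cF\subset V$. So the
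$L_2$ closure $H$ of $V\otimes\C$ is infinite-dimensional. Each smooth element
of $H$ lies in $V\otimes\C$, since by Lemma~\ref{reg} every distribution
annihilating $V$ is a limit of smooth functions annihilating $V$.

Consider $A=\sum D_j^2=A_0+B$. Here $A_0=\sum X_{h_j}^2$ is elliptic and
self-adjoint, and $B\in\Psi^0$. The semigroups
$$e^{tD_j^2}=(4\pi t)^{-1/2}\int e^{-s^2/4t}e^{sD_j}ds$$
preserve $H$. Their $L_2$ norms are at most $e^{Ct}$, because
$D_j^2-X_{h_j}^2$ is bounded. By Trotter's formula $e^{tA}$ preserves $H$.

Let $A_H$ be the generator of the restricted semigroup and $\Pi_H$ the
orthogonal projection onto $H$. The operator $A_H-\Pi_HB$ is symmetric and
generates a semigroup on $H$, so it is self-adjoint. Its resolvent maps into
$H^2(M)$, and hence is Hilbert-Schmidt. We apply Keldysh's theorem
\cite[Ch.~V, \S10]{GK}: a bounded perturbation of a self-adjoint operator
with Hilbert-Schmidt resolvent has discrete spectrum, finite-dimensional root
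subspaces, and a complete system of root vectors.

Fix a large real $\tau$, so that $\tau-A:H^{s+2}\to H^s$ is an isomorphism for
all $s$. We obtain $a_n\in H$ with
$$(\tau-A)a_n=\lambda_na_n,\qquad\|a_n\|_0=1,\qquad
\kappa_n=|\lambda_n|^{1/2}\to\infty .$$
These functions are smooth, so they lie in $V\otimes\C$. The equalities
$\|(\tau-A)^ka_n\|_0=\kappa_n^{2k}$, $k\in\mathbb Z$, give (\ref{scale}). By
(\ref{defect}) they also give $\int(\sum p_{h_j}^2)^{2k}d\mu=1$ for all $k$,
so $\mu$ is supported in the compact set $\sum p_{h_j}^2=1$. Since $\Sigma$ is
empty, we have a wave sequence.

Proposition~\ref{key} applies, and $O=M$ by transitivity. Thus
$Z\subset\cK$, and so $\cK^\perp\subset V$. Proposition~\ref{rules} completes
the proof. $\Box$

\begin{corollary}[one additional mode]
Let $M$ have positive genus, and let eigenfunctions $f_1,\dots,f_r$ satisfy
(H1) and (H3). For every eigenfunction $f$ whose eigenvalue is large enough
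in absolute value, the system (\ref{ns}) forced along $f_1,\dots,f_r,f$ is
controllable along $\cX$. $\Box$
\end{corollary}

Indeed, (H2) holds by Lemma~\ref{ample}, and $\mathcal N$ contains
eigenfunctions for only finitely many eigenvalues.

\begin{remark}
If $\cE$ is spanned by the $f_i$, then (H3) is necessary: otherwise every
motion starting from rest is lifted from $M'$. On a general surface we do not
know whether (H1) and (H2) can be dropped, and we do not classify the cases
with $\dim\cF<\infty$. $\Box$
\end{remark}

\section{NS/Euler system on the round sphere $\Sp$}\label{sphere}

On the unit sphere, $\cK$ consists of the affine functions of
$x_1,x_2,x_3$. Let $\cE$ be spanned by nonzero real spherical harmonics
$f_1,\dots,f_r$ of positive degrees, and put $\cH=\cE+\cK^\perp$. The degree
one component of $w$ obeys a closed linear equation, so every attainable
state lies in $E_T(w_0,0)+\cH$. Controllability along $\cH$ is thus the most
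one can have. A map $R\in O(3)$ preserves the velocity field of $f$ exactly
when $f\circ R=(\det R)f$.

\begin{thm}[controlling sets of spherical harmonics]\label{sph}
For any $\nu\ge0$, the system is controllable along $\cH$ if and only if

i) among the $f_i$ there are harmonics of two different degrees $\ge2$, and

ii) no $R\in O(3)$, $R\ne I$, satisfies $f_i\circ R=(\det R)f_i$ for all $i$.
$\Box$
\end{thm}

Here (H1) may fail, and we must keep the waves away from $\Sigma$. We do this
by counting dimensions.

\subsection{Spherical harmonics and binary forms}

\begin{lem}\label{zonal}
Two nonconstant real harmonics $f,f'$ of different degrees with $\{f,f'\}=0$
are zonal about the same axis. $\Box$
\end{lem}

\begin{proof}
Near a regular point of $f$ we have $f'=\theta(f)$ with $\theta$ analytic. By
orthogonality $\theta$ is not affine. From
$\Delta f'=\theta''(f)|\nabla f|^2+\theta'(f)\Delta f$ we see that
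$|\nabla f|$ is a function of $f$ on a smaller open set. The level curves of
$f$ are there parallel and have constant geodesic curvature, so they are arcs
of coaxial circles. The claim follows by analyticity.
\end{proof}

Let $\cP_n$ be the space of polynomial functions of degree $\le n$ on $\Sp$;
its dimension is $(n+1)^2$. The {\it leading form} of a complex polynomial
function of degree $n$ is obtained by substituting
$$x=(\alpha^2-\beta^2,\ i(\alpha^2+\beta^2),\ 2\alpha\beta)$$
into its homogeneous part of degree $n$. This identifies
$(\cP_n/\cP_{n-1})\otimes\C$ with the binary forms of degree $2n$. It respects
products. Up to a constant factor, it takes the Poisson bracket to
$\{F,G\}=X_FG=F_\alpha G_\beta-F_\beta G_\alpha$, as one checks on
$x_1,x_2,x_3$.

If $\{F,G\}=0$ and $F$ is nonconstant, then $G^{\deg F}/F^{\deg G}$ is
annihilated by $X_F$ and by the Euler field, and so is constant. In
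particular the forms of a given degree which commute with $F$ span at most a
line.

The roots of the leading form of a real polynomial come in antipodal pairs
$[\alpha:\beta]$, $[-\bar\beta:\bar\alpha]$ of equal multiplicity. Call the
form {\it zonal} if there is only one pair. For a harmonic this means that it
is zonal about the corresponding axis. If the form is not zonal, every root
has multiplicity less than half its degree.

\begin{lem}\label{ode}
Let all roots of a binary form $F$ of degree $d>0$ have multiplicities
$<d/2$, and let $G$ be a binary form with $\{F,G\}\ne0$. Let $\gamma(t)$ be a
local complex trajectory of $X_F$ on the curve $F=1$. Then

i) $g(t)=G(\gamma(t))$ satisfies no nontrivial homogeneous linear ODE with
polynomial coefficients;

ii) the jets of $X_F^kG$, $k\ge0$, at $\gamma(0)$ span all jets of any given
order. $\Box$
\end{lem}

\begin{proof}
i) Let $C$ be the component of the smooth curve $F=1$ which contains
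$\gamma$, and let $\bar C$ be its smooth compactification. The time form
$dt=(\alpha\,d\beta-\beta\,d\alpha)/d$ has no zeros or poles on $C$. A point
of $\bar C\setminus C$ corresponds to a root of $F$, of some multiplicity $k$.
Choose linear coordinates in which this root is $\tau=\beta/\alpha=0$. Near
the point, $dt$ is a constant multiple of $F(1,\tau)^{-2/d}d\tau$, which has
no pole because $2k/d<1$. So $dt$ is a nonzero holomorphic form on $\bar C$,
and it has a period $\omega\ne0$ along some loop in $C$.

The function $G$ is not constant on $C$, for otherwise $\{F,G\}$ would vanish
on the cone over $C$, and hence everywhere. So $G$ has a pole on $\bar C$. Go
$j$ times around the loop, and then along a fixed path to the pole. This
continues $g$ along a path which tends to a finite point $t_*+j\omega$, and
on which $g$ is unbounded. But a linear ODE with polynomial coefficients has
only finitely many singular points.

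ii) Use the coordinates $(t,s)\mapsto e^s\gamma(e^{(d-2)s}t)$ near
$\gamma(0)$. In them $X_F=\partial_t$ and $G=e^{d's}g(e^{(d-2)s}t)$, where
$d'=\deg G$. Suppose that a functional
$\sum c_{ij}\partial_t^i\partial_s^j|_{(0,0)}$ annihilates all
$\partial_t^kG$. By analyticity,
$$\sum c_{ij}\,\partial_t^i\bigl(d'+(d-2)t\partial_t\bigr)^jg=0 .$$
Since $d>2$, these operators have linearly independent principal parts
$(d-2)^jt^j\partial_t^{i+j}$. By i), all $c_{ij}$ vanish.
\end{proof}

\subsection{Growth of the Lie extensions}

\begin{lem}[quadratic growth]\label{growth}
Let $f_1,f_2\in V\cap\g$ be harmonics of different degrees $d_1,d_2\ge2$ with
$\{f_1,f_2\}\ne0$. Then for $W=V$ and for $W=\g$ there is $c>0$ such that
$\dim(W\cap\cP_n)\ge cn^2$ for all large $n$. $\Box$
\end{lem}

\begin{proof}
Let $N_n$ consist of $0$ and the leading forms of the polynomials of degree
$n$ in $W\otimes\C$. Put $N=\bigoplus N_n$. Then
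$\dim(W\cap\cP_n)=\sum_{j\le n}\dim N_j$. On harmonics of degree $n$,
\begin{equation}\label{mult}
D_{f_i}=\Bigl(\frac1{n(n+1)}-\frac1{d_i(d_i+1)}\Bigr)X_{f_i}.
\end{equation}
So in both cases $W$ contains $\{f_1,f_2\}$, and the leading forms $F_i$ of
the $f_i$ satisfy
\begin{equation}\label{step}
\{F_i,N_n\}\subset N\qquad(n\ne d_i).
\end{equation}

{\it Case 1: $\{F_1,F_2\}\ne0$.} Since $d_1+d_2-1>\max d_i$, (\ref{step})
shows that $N$ contains the Lie algebra $L$ generated by $F_1,F_2$. This
algebra contains a pair $F,G$ as in Lemma~\ref{ode}. This is clear if one of
the $F_i$ is not zonal. If both are zonal, take $F=\{F_1,F_2\}$ and $G=F_1$.
As $d_i\ge2$, the form $F$ vanishes at the four roots of $F_1F_2$, so it is
not zonal and does not commute with $F_1$.

By Lemma~\ref{ode} ii), $L$ has four elements whose Taylor series at some
point begin with the four cubic monomials. By irreducibility the brackets
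$\{S^3,S^j\}$ span $S^{j+1}$. Hence the initial terms of the brackets of $j$
of these elements span $S^{j+2}$. Such brackets have degree $O(j)$, which
gives the estimate.

{\it Case 2: $\{F_1,F_2\}=0$.} Now $F_1,F_2$ have the same roots. They are not
zonal, because $\{f_1,f_2\}\ne0$. We claim that the leading form $G$ of
$\{f_1,f_2\}$ does not commute with $F_1$. The device is familiar from degree
estimates such as those of \cite{SU}.

The functions $f_1,f_2$ are algebraically independent, so the polynomials in
them have quadratic growth. Hence some $\pi(f_1,f_2)$ has a leading form $R$
which does not commute with $F_1$. Take the polynomial $\pi$ of least degree.
From $\{f_1,\pi(f_1,f_2)\}=(\partial_2\pi)(f_1,f_2)\{f_1,f_2\}$ we get
$X_{F_1}R=R'G$, where $R'$ commutes with $F_1$ by minimality. By
Lemma~\ref{ode} i), $0\ne X_{F_1}^2R=R'X_{F_1}G$. This proves the claim.

The fields $X_{F_1},X_{F_2}$ commute. Locally $F_2$ is a multiple of a power
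of $F_1$, so along a trajectory in $F_1=1$ they differ by a nonzero constant
factor. Thus $G_{ij}=X_{F_1}^iX_{F_2}^jG$ restricts to a nonzero multiple of
$g^{(i+j)}$. Among the $G_{ij}$ of a given degree the sums $i+j$ are distinct,
since $d_1\ne d_2$. By Lemma~\ref{ode} i), all the $G_{ij}$ are linearly
independent.

In each degree (\ref{step}) allows at least one of the two fields. Starting
from $G\in N$, we therefore reach some $G_{i_0j_0}\in N_n$ with $n>\max d_i$.
Then $G_{ij}\in N$ for all $i\ge i_0$, $j\ge j_0$, which gives the estimate.
\end{proof}

\subsection{Proof of Theorem~\ref{sph}}
{\it Necessity.} If i) fails, then for some $n$ the space $\cE$ lies in the
span of the harmonics of degrees $1$ and $n$. By (\ref{mult}) this
finite-dimensional space is invariant under (\ref{ns}).

If ii) fails, all motions from rest satisfy $w\circ R=(\det R)w$. Some
quadratic harmonic violates this relation. Indeed, write $R=\pm R_0$ with
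$R_0\in SO(3)$. For the minus sign take the zonal harmonic about an axis of
$R_0$. For the plus sign take a harmonic of order one about this axis.

{\it Sufficiency.} We may assume that $f_1,f_2$ are as in Lemma~\ref{growth}.
Otherwise, by Lemma~\ref{zonal}, all the $f_i$ of degree $\ge2$ are zonal
about one axis. By ii), some forced linear harmonic $l$ has another axis. By
(\ref{mult}), the flow $e^{tD_l}$ rotates each harmonic of degree $\ge2$ at a
nonzero rate. We add to the list a slightly rotated copy of one of these
harmonics. It lies in $V$, and by Lemma~\ref{zonal} it forms the required
pair with an original harmonic of another degree.

{\it Step 1: assumption (A).} The last part of (A) holds because the ring of
polynomials on $\Sp$ is Noetherian. A local symmetry multiplies the metric by
a constant, which is $1$ because the curvature is $1$. It therefore extends
to an element of $O(3)$, and by analyticity this contradicts ii).

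Suppose that $\g^3\ne S^3$ at some $x\in\Omega$. Then a nonzero homogeneous
differential operator of order three with constant coefficients annihilates
$\g^3$, and hence every $\g^k$. So $\dim\g^k\le3$ for all $k$. A nonzero
element of $\cP_n$ vanishes at $x$ to order at most $2n$, as one sees on great
circles. Thus $\dim(\g\cap\cP_n)\le6n+1$, against Lemma~\ref{growth}. So $\g$
is ample.

{\it Step 2: a wave sequence.} The polynomial $\{f_1,f_2\}$, of degree $e$,
vanishes on $\Sigma$. Put $k=\lceil\delta n\rceil$. Require of an element of
$\cP_n$ that it lie in $\{f_1,f_2\}^k\cP_{n-ek}$ and be orthogonal to $\cP_k$.
These are at most $2ek(n+1)+(k+1)^2$ linear conditions. By
Lemma~\ref{growth}, for a small fixed $\delta>0$ and all large $n$, some
$a_n\in V\cap\cP_n$ with $\|a_n\|_0=1$ satisfies them. Then (\ref{scale})
holds with $\kappa_n=n$, and the measure of a subsequence is supported in
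$\delta\le|\xi|\le1$.

We have $\sup|a_n|\le Cn$. On a great circle through a point of $\Sigma$,
the function $a_n$ is a trigonometric polynomial of degree $\le n$ in the arc
length $\theta$, with a zero of order $\ge k$ at $\theta=0$. By Bernstein's
inequality it is at most $Cne^n$ on the complex disc $|\theta|\le1$. By the
Schwarz lemma, $|a_n|\le Cne^n|\theta|^k\le Cne^{-n}$ for
$|\theta|\le e^{-2/\delta}$. Interpolation with (\ref{scale}) shows that $a_n$
is negligible near $\Sigma$.

By Proposition~\ref{key}, there is an open disc $U$ on which every $z\in Z$
coincides with an affine function.

{\it Step 3: from the disc to the sphere.} Put $V_0=V\cap\cK^\perp$ and
$V_U=C_c^\infty(U)\cap\cK^\perp$. The space $V_U$ is annihilated by $Z$, so
$V_U\subset V_0$. The space $W=V_0+C_c^\infty(U)$ contains $V_0$ with finite
codimension, and is therefore closed in $C^\infty(\Sp)$.

Let $a\in V_U$. Then $Q(a)\in V_U$, so $e^{tD_a}$ preserves $V_0$ by
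Proposition~\ref{rules} iii). The operator $D_a$ preserves $C_c^\infty(U)$,
and hence the finite-dimensional subspace $W/V_0$ of the quotient by $V_0$.
So $e^{tD_a}$ preserves $W$. The difference
$X_{\Delta^{-1}a}-D_a=X_a\Delta^{-1}$ has its range in $C_c^\infty(U)$. By
Duhamel's formula, the flow of $X_{\Delta^{-1}a}$ preserves $W$ as well.

These fields span the tangent plane at each $x\notin U$. Otherwise some
tangent vector $\mathbf v\ne0$ at $x$ annihilates all $\Delta^{-1}a$. The
Green function is $\frac1{2\pi}\log|x-y|+\mathrm{const}$, so the function
$y\mapsto(y\cdot\mathbf v)/|x-y|^2$ would be affine on $U$. By analyticity it
would be affine on $\Sp\setminus\{x\}$, whereas it is unbounded.

Consider the union of the images of $U$ under the group generated by these
flows. It is open. Its complement is a union of open orbits, and so is empty.
A partition of unity gives $W=C^\infty(\Sp)$. Intersecting with $\cK^\perp$,
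we get $\cK^\perp=V_0+V_U\subset V$. Proposition~\ref{rules} completes the
proof. $\Box$

\subsection{Particular sets of harmonics}
The following statement is the spherical counterpart of the arithmetic
criterion of \cite{AS06,HM06} for the torus.

\begin{corollary}[arithmetic criterion]\label{arith}
Let the real and imaginary parts of
$Y_\ell^m=P_\ell^m(x_3)e^{im\phi}$ be forced, for finitely many pairs with
$\ell\ge2$, $0\le m\le\ell$. The system is controllable along $\cK^\perp$ if
and only if the degrees $\ell$ are not all equal, the orders $m$ have greatest
common divisor $1$, some $\ell$ is even, and some $\ell+m$ is even. $\Box$
\end{corollary}

\begin{proof}
If the divisor is not $1$, some rotation about the polar axis is a symmetry.
Let it be $1$, and let $R$ be a symmetry. It preserves $|Y_\ell^m|$, and hence
the polar axis. As some $m$ is positive, $R$ has the form
$(x_3,\phi)\mapsto(\epsilon x_3,\phi+\theta)$ with $\epsilon=\det R$. The
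symmetry condition is $\epsilon^{\ell+m}e^{im\theta}=\epsilon$, so $\theta$ is
$0$ or $\pi$. For $\epsilon=1$ it gives $R=I$. For $\epsilon=-1$ it says that
all $\ell+m$ are odd if $\theta=0$, and that all $\ell$ are odd if
$\theta=\pi$.
\end{proof}

\begin{remark}
The two harmonics $x_1^2+2x_2^2-3x_3^2$ and $(x_1+x_2)(5x_3^2-1)$ give
controllability along $\cK^\perp$. Indeed, the only nontrivial symmetries of
the first are the half-turns about the coordinate axes, and none of them
preserves the second. For controllability along the whole of $\cX$, three
independent linear harmonics are needed. Once they are forced, it is necessary
and sufficient that two different degrees $\ge2$ occur and that some degree
be even. The set in \cite{AS} has the degrees $2$ and $3$, and its five
elements are the least possible number of harmonics. $\Box$
\end{remark}

\begin{remark}
By Corollary~\ref{arith}, the harmonics $3x_3^2-1$, $x_1(5x_3^2-1)$ and
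$x_2(5x_3^2-1)$ give controllability along $\cK^\perp$. All three are constant
on the circles $x_3=\pm1/\sqrt5$. By Stokes' theorem, each bracket
$\{f_i,w\}$ has zero integral over both polar caps bounded by these circles.
The difference of the indicator functions of the caps is therefore orthogonal
to the ranges of the $D_{f_i}$, and it is orthogonal to the $f_i$ too. Thus
$\cF$ is not dense in $\cK^\perp$, even in $L_2$. $\Box$
\end{remark}

\end{document}
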